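# Practical stabilization via CLF-based control under measurement noise: a square-root error bound that is sharp in dimension four and higher

Claude

*Autonomous unpublished manuscript*

**Abstract.** Input-affine systems with a control Lyapunov function (CLF), a continuously differentiable stabilizing feedback and compact convex input constraints are studied under bounded measurement errors. An error threshold is defined through sets of at most $m+1$ states on one level set of the CLF, where $m$ is the number of inputs. Below this threshold, a self-triggered controller drives the state into a prescribed target ball and keeps it there, with an explicit positive time between measurements. The threshold is at least a constant times the square root of the decay rate, whereas the bound of Schmidt, Osinenko and Streif is proportional to the decay rate itself. A converse is proved in dimension at least four, provided that the level sets are spheres or the threshold is below an explicit curvature radius. For every larger error, there is then a system with arbitrarily close CLF data on which every causal controller fails. Examples show that neither the square-root bound nor the time between measurements can be enlarged in general.

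**Keywords:** control Lyapunov function, measurement noise, practical stabilization, self-triggered control, fundamental limitations

## I. Introduction

A feedback law acts on what the sensor reports, and this differs from the true state. A smooth CLF guarantees that sufficiently small differences are harmless [2]. Selecting a sensor, however, requires an explicit error bound.

Schmidt, Osinenko and Streif [1] give such a bound for input-affine systems with box constraints. Their self-triggered controller applies an input that decreases the CLF at all states in a ball around the measurement. Their main theorem guarantees convergence into a target ball of radius $r$ if the error is below a number $\varepsilon_{\min}$ proportional to the decay rate. As $r\to0$, this number is $O(r^2)$, and the time between measurements near the origin is $O(r)$.

Similar conditions are used for barrier functions. The inequality is enforced on the whole uncertainty set through Lipschitz constants in [3] and through duality in [4]. In [5], it is enforced on the part of the uncertainty set inside the safe set, and recursive feasibility is obtained for a single unconstrained input. Triggering under measurement noise is treated in [6]. For global stabilization, Freeman [7] shows that static feedback may fail under small errors, and Chung Siong Fah [8] shows that time-varying feedback overcomes this for scalar affine systems.

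The approach taken here is to store a decreasing upper bound on the value of the CLF. A decay is then needed only at those states of the uncertainty ball that attain this bound, and these lie on a single level set. The resulting condition is not new in itself. An inf–sup condition over the states of a level set that are consistent with a measurement appears in the robust CLFs of Freeman and Kokotović [9], who study its necessity and sufficiency for static and dynamic measurement feedback.

This note makes three contributions. All hold under the standing assumption of [1], with general compact convex input constraints.

1. The error threshold $\varepsilon^\star$ given by the level-set condition is at least twice every error admitted by the main theorem of [1]. It is also at least a constant times the *square root* of the decay rate (Theorem 1). If the CLF and the decay rate have quadratic lower bounds, the tolerable error improves from order $r^2$ to order $r$.
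2. Every error below $\varepsilon^\star$ is tolerated by a self-triggered controller. The time between measurements does not shrink with the target ball if the relative error margin is kept fixed (Theorem 2).
3. In dimension at least four, and under a geometric condition on the level sets, $\varepsilon^\star$ is the limit of what the CLF data can guarantee, up to arbitrarily small perturbations of these data (Theorem 3 and Corollary 1). This holds against all causal controllers, including those with unlimited memory, exact model knowledge and continuous measurements.

Several tools are borrowed. The averaging identity in Theorem 1 is the one behind the extension theorems of Kirszbraun and Minty [10]. The feedback in Lemma 3 is a projected version of Sontag's damping term [11]. Model-based prediction between measurements is standard [12], and Lemma 4 is a suspension of Smale's horseshoe [13].

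Section II states the problem. Section III derives the error bound, and Section IV the measurement time points. Section V proves optimality, Section VI contains examples, and Section VII concludes.

*Notation:* $\mathcal B_\rho(z)$ is the closed Euclidean ball of radius $\rho$ around $z$, $\mathcal B_\rho:=\mathcal B_\rho(0)$, and $\{1:N\}:=\{1,\dots,N\}$.

## II. Problem description

The plant is
$$\dot x=F(x,u):=f(x)+g(x)u,\qquad x\in\mathbb R^n,\ u\in\mathbb U, \tag{1}$$
where $f,g$ are $C^1$ and $\mathbb U\subset\mathbb R^m$ is nonempty, compact and convex. The derivative of a function $V$ along (1) is written as
$$D(x,u):=\langle\nabla V(x),F(x,u)\rangle=a(x)+\langle b(x),u\rangle .$$

**Assumption 1.** There are a $C^1$ feedback $\kappa:\mathbb R^n\to\mathbb U$, a positive definite, radially unbounded $C^2$ function $V$, and a positive definite $C^1$ function $w$ such that $D(x,\kappa(x))\le-w(x)$ for all $x$.

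The tuple $(V,a,b,\mathbb U,\kappa,w)$ is called the *CLF data*. Fix a target radius $r>0$ and a starting radius $R>r$, and set
$$c_r:=\min_{\|x\|\ge r}V(x),\quad c_R:=\max_{\|x\|\le R}V(x),\quad \Sigma_c:=\{V=c\},\quad \mathbb A:=\{c_r\le V\le c_R\}.$$
By Assumption 1, $\nabla V(x)\ne0$ for $x\ne0$. Hence $V(x)>c_r$ whenever $\|x\|>r$. In particular, $\{V\le c_r\}\subset\mathcal B_r$ and $c_r<c_R$.

The sensor delivers a measurable signal $\hat x$ with $\|\hat x(t)-x(t)\|\le\varepsilon$, where $\varepsilon>0$. A *controller* is any map from signals $\hat x$ to measurable $\mathbb U$-valued inputs that is causal: signals that agree on $[0,t)$ produce inputs that agree almost everywhere on $[0,t)$. A controller *tolerates* $\varepsilon$ if every closed-loop solution with $x(0)\in\mathcal B_R$ and errors at most $\varepsilon$ exists for all $t\ge0$ and eventually remains in $\mathcal B_r$. A *self-triggered* controller reads $\hat x$ only at times $0=t_0<t_1<\dots$ with $t_k\to\infty$, and it determines $t_{k+1}$ at time $t_k$.

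For comparison, the conditions of [1, Thm. 2] are recalled. There, $\mathbb U$ is a box, $\tilde w\le w$ is a positive definite relaxed decay rate, and $\alpha_1(\|x\|)\le V(x)\le\alpha_2(\|x\|)$ with $\alpha_1,\alpha_2\in\mathcal K_\infty$. Let $\mathbb V:=\mathcal B_{\alpha_1^{-1}(c_R)}$ and $\tilde r:=\alpha_2^{-1}(\alpha_1(r))$. The core radius $r^\star$ and the error must satisfy
$$r^\star<\tilde r-2\varepsilon,\qquad \varepsilon<\varepsilon_{\min}:=\frac{\bar w}{2L},\qquad \bar w:=\inf_{\mathbb V\setminus\mathcal B_{r^\star}}(w-\tilde w). \tag{2}$$
Here $L:=L_0+\sum_iL_i\max_{u\in\mathbb U}|u_i|$, where $L_0$ and $L_i$ are Lipschitz constants of $a+\tilde w$ and $b_i$ on $\mathbb V$.

## III. Computation of the tolerable measurement error

### A. Conflicting states on a level set

A compact set $S$ is *conflicting* if for every $u\in\mathbb U$ some $x\in S$ satisfies $D(x,u)\ge0$. It is *strictly conflicting* if this holds with $D(x,u)>0$. With $\inf\emptyset=\infty$, define
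$$\bar\varepsilon(z,c):=\inf\{\rho\ge0:\Sigma_c\cap\mathcal B_\rho(z)\text{ is conflicting}\},\qquad \varepsilon^\star:=\inf_{z\in\mathbb R^n,\ c\in[c_r,c_R]}\bar\varepsilon(z,c). \tag{3}$$
The next lemma turns (3) into a finite-dimensional optimization problem.

**Lemma 1.** *Every conflicting set contains a conflicting set of at most $m+1$ points.*

*Proof.* Let $S$ be conflicting and $\eta>0$. The compact convex sets $\{u\in\mathbb U:D(x,u)\le-\eta\}$, $x\in S$, have no common point. By Helly's theorem, some $m+1$ of them have none. Thus the continuous function $(x_1,\dots,x_{m+1})\mapsto\min_{u\in\mathbb U}\max_jD(x_j,u)$ exceeds $-\eta$ somewhere on $S^{m+1}$. Since $\eta$ is arbitrary, its maximum on this compact set is nonnegative. ∎

### B. Explicit lower bounds

Let $\underline w:=\min_{\mathbb A}w>0$, and let $\Lambda>0$ satisfy
$$-\langle b(x)-b(x'),\kappa(x)-\kappa(x')\rangle\le\Lambda\|x-x'\|^2 \tag{4}$$
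for all $x,x'\in\mathbb A$ with $V(x)=V(x')$. The product of Lipschitz constants of $b$ and $\kappa$ on $\{V\le c_R\}$ is one choice, and it does not depend on $r$.

**Theorem 1.** *Under Assumption 1,*
$$\varepsilon^\star\ge\sqrt{\underline w/\Lambda}. \tag{5}$$
*If $\mathbb U$ is a box and (2) holds, then also $\varepsilon^\star\ge2\varepsilon$ and $\varepsilon^\star\ge\sqrt{2L\varepsilon_{\min}/\Lambda}$.*

*Proof.* **Part 1: The square-root bound.** Let $\Sigma_c\cap\mathcal B_\rho(z)$ be conflicting, with $c\in[c_r,c_R]$. By Lemma 1, it has a finite conflicting subset $\{x_1,\dots,x_N\}$. The minimax theorem gives weights $\lambda_j\ge0$ with sum one such that $\sum_j\lambda_jD(x_j,u)\ge0$ for all $u\in\mathbb U$.

Write $b_j=b(x_j)$ and $\kappa_j=\kappa(x_j)$, and insert $u=\sum_j\lambda_j\kappa_j\in\mathbb U$. Since $D(x_j,u)\le-\underline w+\langle b_j,u-\kappa_j\rangle$,
$$\begin{aligned}\underline w&\le\sum_j\lambda_j\langle b_j,u-\kappa_j\rangle=-\frac12\sum_{i,j}\lambda_i\lambda_j\langle b_i-b_j,\kappa_i-\kappa_j\rangle\\ &\le\frac\Lambda2\sum_{i,j}\lambda_i\lambda_j\|x_i-x_j\|^2\le\Lambda\sum_j\lambda_j\|x_j-z\|^2\le\Lambda\rho^2 .\end{aligned}$$
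This proves (5).

**Part 2: Comparison with (2).** Each $x\in\mathbb A$ satisfies $\alpha_1(\|x\|)\le c_R$ and $\alpha_2(\|x\|)\ge c_r\ge\alpha_1(r)$. Hence $x\in\mathbb V$ and $\|x\|\ge\tilde r>r^\star$. It follows that $\underline w\ge\bar w=2L\varepsilon_{\min}$, and (5) gives the last claim.

Now let $S=\Sigma_c\cap\mathcal B_{2\varepsilon}(z)$ be nonempty, with $c\in[c_r,c_R]$. The projection $z'$ of $z$ onto $\mathbb V$ is within $2\varepsilon$ of every point of $S$, so $\|z'\|>r^\star$. The function $D(\cdot,\kappa(z'))+\tilde w$ is $L$-Lipschitz on $\mathbb V$ and at most $-\bar w$ at $z'$. Therefore $D(x,\kappa(z'))\le-\bar w+2\varepsilon L<0$ on $S$, and $S$ is not conflicting. Thus $\varepsilon^\star\ge2\varepsilon$. ∎

**Remark 1.** Both $\nabla V(x)$ and $F(x,\kappa(x))$ vanish at the origin, so Assumption 1 forces $w(x)=O(\|x\|^2)$. For fixed $R$ and $\tilde w$, this gives $\varepsilon_{\min}=O(r^2)$. If $V$ and $w$ have quadratic lower bounds near the origin, then (5) is of order $r$.

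### C. Admissible feedback laws

**Lemma 2.** *Let Assumption 1 hold, and let $\rho:\mathbb R^n\times[c_r,c_R]\to(0,\infty)$ be continuous and bounded with $\rho<\bar\varepsilon$. Then there are $\sigma>0$ and a $C^\infty$ map $\hat\kappa:\mathbb R^{n+1}\to\mathbb U$ such that*
$$D\big(x,\hat\kappa(z,V(x))\big)<-\sigma\quad\text{whenever } x\in\mathbb A,\ \|x-z\|\le\rho(z,V(x)). \tag{6}$$

*Proof.* The pairs $(x,z)$ in (6) form a compact set $\mathbb K$. For $u\in\mathbb U$, the set
$$C_u:=\{(z,V(x)):(x,z)\in\mathbb K,\ D(x,u)\ge0\}$$
is compact. If a point $(z,c)$ belonged to all $C_u$, then $\Sigma_c\cap\mathcal B_{\rho(z,c)}(z)$ would be conflicting, contrary to $\rho<\bar\varepsilon$. Hence finitely many sets $C_{u_i}$ have empty intersection.

Let $(\chi_i)$ be a smooth partition of unity on $\mathbb R^{n+1}$ subordinate to their complements, and set $\hat\kappa:=\sum_i\chi_iu_i$. Since $D$ is affine in $u$, the left-hand side of (6) is negative on $\mathbb K$. Compactness yields $\sigma$. ∎

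The square-root scaling is also achieved by a feedback in closed form.

**Lemma 3.** *Let Assumption 1 hold, and let $L_b,L_\kappa>0$ be Lipschitz constants of $b,\kappa$ on a set containing $x$ and $z$. Let $u$ be the Euclidean projection of $\kappa(z)-(L_\kappa/L_b)\,b(z)$ onto $\mathbb U$. Then*
$$D(x,u)\le-w(x)+L_bL_\kappa\|x-z\|^2 .$$

*Proof.* Put $\lambda=L_\kappa/L_b$, $e=\|x-z\|$ and $\delta=u-\kappa(x)$. The projection satisfies $\langle\kappa(z)-\lambda b(z)-u,\delta\rangle\ge0$, so $\lambda\langle b(z),\delta\rangle\le L_\kappa e\|\delta\|-\|\delta\|^2$. Consequently,
$$D(x,u)+w(x)\le\langle b(x),\delta\rangle\le2L_be\|\delta\|-\|\delta\|^2/\lambda\le L_bL_\kappa e^2.\qquad∎$$

## IV. Computation of the measurement time points

Let $\varepsilon<\varepsilon^\star$. Choose $\rho$ as in Lemma 2 with $\varepsilon<\rho_0\le\rho\le\rho_1$ for some constants $\rho_0,\rho_1$. Any constant $\rho\in(\varepsilon,\varepsilon^\star)$ qualifies, and a state-dependent choice can save measurements. Let $\ell>0$ satisfy
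$$\langle F(x,u)-F(z,u),x-z\rangle\le\ell\|x-z\|^2\qquad\text{for all }u\in\mathbb U \tag{7}$$
on an open neighborhood $\mathcal N$ of the compact set $\mathcal C:=\{(x,z):V(x)\le c_R,\ \|x-z\|\le\rho_1\}$. Such an $\ell$ exists because $f$ and $g$ are $C^1$.

With $\hat\kappa$ and $\sigma$ from Lemma 2, the controller on $[t_k,t_{k+1})$ is
$$\dot z=F(z,u),\quad z(t_k)=\hat x(t_k),\qquad u=\hat\kappa(z,c),\qquad c(t)=\max\{c_r,\,c_R-\sigma t\}. \tag{8}$$
The next measurement is taken at
$$t_{k+1}:=\min\{t>t_k:\varepsilon e^{\ell(t-t_k)}=\rho(z(t),c(t))\}. \tag{9}$$
This time is found at $t_k$ by integrating (8), so the rule is self-triggered.

**Theorem 2.** *Let Assumption 1 hold and let $0<\varepsilon<\varepsilon^\star$. For every $x(0)\in\mathcal B_R$ and all measurement errors of norm at most $\varepsilon$, the solution of (1), (8), (9) exists for all $t\ge0$ and satisfies*
$$V(x(t))\le\max\{c_r,\,c_R-\sigma t\},\qquad t_{k+1}-t_k\ge\frac1\ell\ln\frac{\rho_0}{\varepsilon}. \tag{10}$$
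*In particular, $x(t)\in\mathcal B_r$ for all $t\ge(c_R-c_r)/\sigma$.*

*Proof.* The proof is by induction on $k$. Assume $V(x(t_k))\le c(t_k)$, which holds for $k=0$.

**Part 1: Prediction error and level bound.** As long as $(x,z)\in\mathcal N$ and (9) has not fired, (7) and Gronwall's inequality give
$$\|x-z\|\le\varepsilon e^{\ell(t-t_k)}\le\rho(z,c).$$
At any such time with $V(x)=c$, inequality (6) applies. The right derivative of $c$ is at least $-\sigma$, so the right derivative of $V(x)-c$ is negative at that time. Hence $V(x)-c$ cannot become positive.

**Part 2: Existence and measurement times.** By Part 1, $(x,z)$ stays in the compact set $\mathcal C\subset\mathcal N$. The solution therefore exists until (9) fires. Since $\rho_0\le\rho\le\rho_1$, this happens after a time between $\ell^{-1}\ln(\rho_0/\varepsilon)$ and $\ell^{-1}\ln(\rho_1/\varepsilon)$. Thus $V(x(t_{k+1}))\le c(t_{k+1})$, and $t_k\to\infty$. The last claim follows from $\{V\le c_r\}\subset\mathcal B_r$. ∎

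**Remark 2.** By Theorem 1, the hypothesis $\varepsilon<\varepsilon^\star$ holds whenever (2) does. The constant $\ell$ does not depend on $r$ for fixed $\rho_1$, so the time bound in (10) stays fixed as $r\to0$ with $\rho_0/\varepsilon$ fixed. In the core ball, the rule of [1] gives at most $r/\sup_{\mathbb V}\|f\|$.

**Remark 3.** The proof uses only (6) and local Lipschitz continuity of $\hat\kappa$. The feedback of Lemma 3 may therefore be used if $\rho$ is constant and $L_bL_\kappa\rho^2<\underline w$, with Lipschitz constants taken on $\mathbb A+\mathcal B_\rho$. If also $L_bL_\kappa\rho^2\le\min_{\mathbb A}(w-\tilde w)$, it retains the pointwise decay $\dot V\le-\tilde w$ on $\mathbb A$.

## V. Optimality of the measurement error bound

A conflicting set rules out one common input. It does not obviously rule out stabilization, since a controller with memory might learn which of the conflicting states is the true one. This section shows that such learning can be prevented without changing the CLF data.

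A second $C^1$ input-affine system with input set $\mathbb U$ is called *equivalent* to (1) if $V$ has the same derivative $D$ along it. Equivalent systems share their CLF data, and hence the values $\varepsilon_{\min}$ and $\varepsilon^\star$.

### A. A branching flow

**Lemma 4.** *Let $\Sigma\subset\mathbb R^n$ be a compact connected $C^2$ hypersurface, $n\ge4$. Let $W\subset\Sigma$ be open and connected, and let $W_1,\dots,W_N\subset W$ and $Q_0,\dots,Q_M\subset\Sigma$ be nonempty and open. Let $0<\gamma<1/8$ and $\zeta>0$. Then there are a $C^1$ vector field $h$ on $\Sigma$ and, for each sequence $\omega\in\{1:N\}^{\mathbb N_0}$, an integral curve $p_\omega:[0,\infty)\to\Sigma$ of $h$ such that for all $k\in\mathbb N_0$:*

*(a) $p_\omega(0)\in Q_0$, and $p_\omega([k,k+1])$ meets every $Q_i$.*

*(b) $p_\omega(k+s)\in W$ for $s\in[\gamma,1-\gamma]$, and $p_\omega(k+s)\in W_{\omega_k}$ for $s\in[3\gamma,1-\gamma]$.*

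*(c) If $\omega_i=\omega_i^*$ for all $i<k$, then $\|p_\omega(\theta)-p_{\omega^*}(\theta)\|\le\zeta e^{-2(k+2\gamma-\theta)}$ for $0\le\theta\le k+2\gamma$.*

*Proof.* Two standard facts are used. A $C^2$ manifold has a compatible $C^\infty$ structure [14]. On a connected manifold of dimension at least two, any finite tuple of distinct points can be mapped to any other such tuple of the same length by a compactly supported diffeomorphism [15].

**Part 1: A solid torus.** Let $\mathbb T=\mathbb R/\mathbb Z$ and $\xi_j=(j,0,\dots,0)\in\mathbb R^{n-2}$, and fix $0=s_0<\dots<s_M<1/2$. Take a smooth embedding $E:\mathbb T\times\mathbb R^{n-2}\to\Sigma$ into a chart. Composing with a diffeomorphism gives $E(s_i,0)\in Q_i$ and $E(1/2,0)\in W$. Rescaling $\mathbb R^{n-2}$ gives $E(1/2,\mathcal B_{N+1})\subset W$. A further diffeomorphism, compactly supported in $W$ minus the points $E(s_i,0)$, preserves these properties and gives $E(1/2,\xi_j)\in W_j$.

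By continuity, there is $\nu\in(0,1/2-s_M)$ such that, for $|s-1/2|\le\nu$,
$$E(s_i,\mathcal B_\nu)\subset Q_i,\qquad E(s,\mathcal B_{N+1})\subset W,\qquad E(s,\mathcal B_\nu(\xi_j))\subset W_j .$$
Reparametrize $\mathbb T$, fixing $0$, so that this range of $s$ becomes $[\gamma,1-\gamma]$. All $s_i$ then lie in $[0,\gamma)$.

**Part 2: The vector field.** Let $0<q\le\min\{\nu/(4N),e^{-2}\}$. Choose smooth nondecreasing functions $A,B,C$ on $[0,1]$, each constant before and after its rise:

- $A$ rises from $q$ to $1$ on $[2\gamma,3\gamma]$;
- $B$ rises from $0$ to $1$ on $[1-\gamma,1-2\gamma/3]$;
- $C$ rises from $0$ to $1$ on $[1-2\gamma/3,1-\gamma/3]$.

Define invertible affine maps of $\mathbb R^2\subset\mathbb R^{n-2}$ by
$$P_j^s(\phi,\pi):=\big(A(s)(j+\phi)-C(s)j,\ \ (1-B(s))\pi+B(s)q(j+\pi)\big).$$
For each $s$, the $N$ images of $[0,1/2]^2$ lie in $\mathcal B_{N+1}$ and are pairwise disjoint. The first coordinate separates them while $C=0$, and the second does so once $B=1$.

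Their velocity fields can thus be glued by cutoffs into one smooth field $Y(s,\xi)$ that has all curves $s\mapsto P_j^s(\phi,\pi)$, $(\phi,\pi)\in[0,1/2]^2$, as solutions. The remaining $n-4$ coordinates are kept constant. The field vanishes near $s=0$ and $s=1$, so it extends periodically. Multiply $\partial_s+Y$ by a compactly supported cutoff in $\xi$ that equals one on $\mathcal B_{N+1}$, push it forward by $E$, and extend it by zero. This defines $h$.

**Part 3: The curves.** Set
$$\phi_k=\sum_{i\ge0}\omega_{k+i}q^{i+1},\qquad \pi_k=\sum_{i=1}^k\omega_{k-i}q^i .$$
Both lie in $[0,2Nq]\subset[0,1/2]$. The path $s\mapsto P^s_{\omega_k}(\phi_{k+1},\pi_k)$ runs from $(\phi_k,\pi_k)$ to $(\phi_{k+1},\pi_{k+1})$. Hence
$$p_\omega(k+s):=E\big(s,P^s_{\omega_k}(\phi_{k+1},\pi_k)\big)$$
is an integral curve of $h$. The second argument equals $(\phi_k,\pi_k)$ for $s\le2\gamma$, and it equals $\xi_{\omega_k}+(\phi_{k+1},\pi_k)$ for $s\in[3\gamma,1-\gamma]$. This gives (a) and (b).

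In (c), the second arguments differ by at most $2Nq^{k-i}$ on $[i,i+1]$ for $i<k$, and by at most $2Nq$ on $[k,k+2\gamma]$. Both bounds are at most $2Nqe^4e^{-2(k+2\gamma-\theta)}$. The map $E$ is Lipschitz on $\mathbb T\times\mathcal B_{N+1}$ and independent of $q$, so (c) holds for small $q$. ∎

### B. Failure of all causal controllers

**Theorem 3.** *Let Assumption 1 hold, and let $n\ge4$, $c_r<c_0<c_R$ and $y\in\mathbb R^n$. Suppose that one connected component of $\Sigma_{c_0}\cap\operatorname{int}\mathcal B_\varepsilon(y)$ contains a strictly conflicting set $\{x_1,\dots,x_N\}$. Then there is an equivalent system for which no controller tolerates $\varepsilon$.*

*Proof.* The flow of Lemma 4 is run quickly along the level sets. In each cycle, the state dwells near one of the points $x_j$, and the measurements do not reveal in advance which one. Parts 1 and 2 construct the system. Part 3 shows that future symbols stay hidden. Parts 4 and 5 construct the measurements and the true solution.

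**Part 1: Coordinates.** Let $\Sigma=\Sigma_{c_0}$. By a partition of unity, there is a smooth vector field $X$ on $\mathbb R^n\setminus\{0\}$ with $1\le\langle\nabla V,X\rangle\le2$. Since $V$ is positive definite and radially unbounded, each orbit of $X$ crosses each positive level exactly once. Let $\Phi(p,v)$ be the point of level $v$ on the orbit through $p\in\Sigma$. By the implicit function theorem, $\Phi:\Sigma\times(0,\infty)\to\mathbb R^n\setminus\{0\}$ is a $C^2$ diffeomorphism. In particular, $\Sigma$ is connected. Put
$$\Psi(p,v):=\Phi(p,\max\{v,c_0/2\}),\qquad G(p,v,u):=D(\Psi(p,v),u).$$

Let $K_1(v)\ge1$ be a nondecreasing bound for $|G|$ and for the Lipschitz constants of $\Psi$ and $G(\cdot,\cdot,u)$ on $\Sigma\times(-\infty,v+1]$, uniformly in $u$. The metric is $\|p-p^*\|+|v-v^*|$. Choose a smooth function $\varphi(s)\le e^{-s}/K_1(s)$ that vanishes for $s\le c_0+1$ and is positive otherwise. Then $K(v):=1/\int_v^\infty\varphi(s)\,ds$ satisfies
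$$K\ge K_1,\qquad 0\le K'\le K^2,\qquad K(v)=K_0\ \text{ for }v\le c_0+1, \tag{11}$$
with a constant $K_0$.

**Part 2: The equivalent system.** Let $2\mu:=\min_{u\in\mathbb U}\max_jD(x_j,u)>0$. Join the points $x_j$ by paths in the given component. Let $W\subset\Sigma$ be a connected open neighborhood of these paths with closure in $\operatorname{int}\mathcal B_\varepsilon(y)$. There are $0<d<\min\{1,c_0/2\}$, open neighborhoods $W_j\subset W$ of $x_j$, and nonempty open sets $Q_0,\dots,Q_M\subset\Sigma$ with two properties.

- **(P1)** If $|v-c_0|\le d$, then $\Psi(p,v)\in\mathcal B_\varepsilon(y)$ for $p\in W$, and $G(p,v,u)\ge D(x_j,u)-\mu$ for $p\in W_j$ and $u\in\mathbb U$.
- **(P2)** $Q_0\subset\mathcal B_R$. For each $v\ge c_0-d$ there is an $i$ with $\|\Psi\|>r$ on $Q_i\times[v-d,v+d]$.

Property (P1) follows from continuity, and $Q_0$ exists because $c_0<c_R$. For the rest of (P2), note that every level above $c_r$ has a point outside $\mathcal B_r$, and all large levels lie entirely outside $\mathcal B_r$. Thus $[(c_r+c_0)/2,\infty)$ is covered by finitely many open intervals $J_i$, one of them unbounded, with $\|\Psi\|>r$ on $Q_i\times J_i$ for suitable $Q_i$. It remains to take $d$ small.

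The constants are now chosen in order.

1. Take $\gamma\in(0,1/8)$ with $8\gamma K_0\le(1-6\gamma)\mu$, and set $\zeta:=\min\{\gamma,\varepsilon/(4K_0)\}$.
2. Take $h$ from Lemma 4, and set $H:=\max\|h\|$.
3. Take $\Omega\ge18+H$ so large that $\tau:=(\Omega K_0)^{-2}$ satisfies $4K_0\tau\le d$.

In the coordinates $x=\Phi(p,v)$, the equations
$$\dot p=\Omega^2K(v)^2h(p),\qquad \dot v=D(\Phi(p,v),u) \tag{12}$$
define a $C^1$ input-affine system on $\mathbb R^n\setminus\{0\}$ with $\dot V=D$. Form a convex combination of (12) and (1), with a weight that is a smooth function of $V(x)$, such that the result equals (1) near the origin and (12) on $\{V\ge c_0/2\}$. This is the equivalent system.

For a sequence $\omega$ and an input $u$, solve
$$\dot\theta=\Omega^2K(v)^2,\qquad\dot v=G(p_\omega(\theta),v,u),\qquad\theta(0)=0,\ v(0)=c_0 .$$
The curve $x=\Psi(p_\omega(\theta),v)$ is called *candidate $\omega$*, with *phase* $\theta$ and *level* $v$. It starts in $\mathcal B_R$ and solves the equivalent system as long as $v>c_0/2$. It can cease to exist only if $v$ is unbounded above. Moreover,
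$$|dv/d\theta|\le1/(\Omega^2K(v))\le K_0\tau. \tag{13}$$
While $v\le c_0+1$, one has $\dot\theta=1/\tau$ and $|\dot v|\le K_0$.

**Part 3: Future symbols stay hidden.** Suppose that candidate $\omega$ has phase $\bar\theta=k+2\gamma$ and level at most $c_0$ at time $T$. Let $\omega^*$ agree with $\omega$ at all indices below $k$. The claim is that, under the same input, candidate $\omega^*$ exists on $[0,T]$ and satisfies there
$$|\theta^*-\theta|\le\gamma,\qquad|v^*-v|\le\gamma K_0\tau,\qquad\|x^*-x\|\le\varepsilon/2 . \tag{14}$$

Write $K=K(v(t))$, $\psi=\zeta e^{-2(\bar\theta-\theta)}$ and $\Delta=|\theta^*-\theta|+\Omega K|v^*-v|$. Lemma 4(c) gives
$$\|p_{\omega^*}(\theta^*)-p_\omega(\theta)\|+|v^*-v|\le(1+H)\Delta+\psi. \tag{15}$$
While $\Delta\le1$, one has $|v^*-v|\le1/(2K)$. Since $1/K(\cdot)$ is 1-Lipschitz, $K(\cdot)\le2K$ between $v$ and $v^*$. By (11), the derivative of $K(\cdot)^2$ is at most $16K^3$ there. Therefore, almost everywhere,
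$$|\dot\theta^*-\dot\theta|\le16\Omega K^2\Delta,\qquad|\dot K|\le K^3,\qquad|\dot v^*-\dot v|\le K\big((1+H)\Delta+\psi\big).$$
These estimates give $\dot\Delta\le\Omega K^2((18+H)\Delta+\psi)$, and hence $d\Delta/d\theta\le\Delta+\psi/\Omega$. Since $\Delta$ starts at zero, integration yields $\Delta\le\psi/\Omega<1$. The estimate thus persists on $[0,T]$, which proves existence and the first two bounds in (14).

Next, (11) and (13) give $|d\ln K/d\theta|\le1$. Since $K=K_0$ at time $T$, it follows that $K\le K_0e^{\bar\theta-\theta}$. By (15),
$$\|x^*-x\|\le2K\psi\le2K_0\zeta\le\varepsilon/2 .$$

**Part 4: The measurement signal.** Fix any controller. A piecewise constant signal $\hat x$ is built forward in time, together with a *reference* sequence that starts as $(1,1,\dots)$. The input on a new piece is computed by provisionally holding its value forever. By causality, later changes of $\hat x$ do not affect the input on that piece. Two modes alternate.

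*Tracking.* Set $\hat x$ to the current state of the reference candidate. Hold it until that state has moved by $\varepsilon/2$, and repeat. Stop at the first time $T$ at which the reference has a phase $k+2\gamma$, $k\in\mathbb N_0$, and a level $v_T\le c_0$.

*Window.* Set $\hat x=y$ on $[T,T+(1-4\gamma)\tau)$. Let $\bar u\in\mathbb U$ be the mean of the resulting input over $I=[T+2\gamma\tau,T+(1-4\gamma)\tau]$. Choose $j$ with $D(x_j,\bar u)\ge2\mu$, and replace symbol $k$ of the reference by $j$. Recompute the reference candidate from $t=0$ under the input applied so far, and resume tracking at the end of the window.

The following invariant holds: whenever the current reference reaches a phase in $\mathbb N_0+2\gamma$, its level is at least $c_0-K_0\tau$. By (13), this is true at the first such phase, and at any such phase whose predecessor had a level above $c_0$. It remains to treat a window with $v_T\in[c_0-K_0\tau,c_0]$.

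Consider any candidate that agrees with the old reference below index $k$. By (14), its phase at time $T$ lies in $[k+\gamma,k+3\gamma]$. On $[T,T+2\tau]$, its level stays within $(3+\gamma)K_0\tau\le d$ of $c_0$, so its phase has speed $1/\tau$. During the window, its phase therefore lies in $[k+\gamma,k+1-\gamma]$. Lemma 4(b) and (P1) show that
$$\text{every such candidate lies in }\mathcal B_\varepsilon(y)\text{ throughout the window.} \tag{16}$$

For the new reference, $p\in W_j$ during $I$. By (P1), its level gains at least $|I|(D(x_j,\bar u)-\mu)\ge(1-6\gamma)\mu\tau$ on $I$. It reaches phase $k+1+2\gamma$ after the window and no later than $T+(1+\gamma)\tau$. Between $T$ and that time, it spends at most $7\gamma\tau$ outside $I$. Its level at that phase is thus at least
$$v_T-\gamma K_0\tau-7\gamma K_0\tau+(1-6\gamma)\mu\tau\ge v_T .$$
This proves the invariant.

**Part 5: The true solution.** Let $T_1<T_2<\dots$ be the starting times of the windows, let $T_0=0$, and let $\omega^{(i)}$ be the reference after $i$ windows. By Part 4 and (13), candidate $\omega^{(i)}$ has level at least $c_0-3K_0\tau$ on $[T_i,T_{i+1}]$. If there is no further window, this holds from $T_i$ on.

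Each symbol is replaced at most once, so the references have a last element or a symbolwise limit $\omega^*$. This sequence agrees with $\omega^{(i)}$ below the index treated at $T_{i+1}$. Apply (14) with $T=T_{i+1}$. On $[T_i,T_{i+1}]$, candidate $\omega^*$ is then within $\varepsilon/2$ of candidate $\omega^{(i)}$, and its level is at least $c_0-d>c_0/2$. If there is no window after $T_i$, the two candidates coincide.

Together with (16), this gives $\|\hat x-x^*\|\le\varepsilon$ as long as $x^*$ exists. Hence $x^*$ is a closed-loop solution of the equivalent system with admissible errors.

All windows have the same positive length. The updates of $\hat x$ can therefore accumulate only at a finite escape time of the last reference. In that case, $\hat x$ is extended arbitrarily and the controller fails. Otherwise, $x^*$ exists for all times and its phase tends to infinity. By (13), its level varies by at most $d$ on each phase interval $[k,k+1]$. By Lemma 4(a) and (P2), $x^*$ is outside $\mathcal B_r$ at some point of each such interval, so the controller fails again. ∎

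### C. Exactness of the threshold

The connectedness in Theorem 3 is automatic below the curvature radius
$$\rho_V:=\frac{\min_{\mathbb A}\|\nabla V\|}{\max_{\operatorname{conv}\mathbb A}\|\nabla^2V\|}.$$

**Corollary 1.** *Let Assumption 1 hold and let $n\ge4$. Suppose that the level sets of $V$ are spheres, or that $\varepsilon^\star<\rho_V$.*

*(i) If $\varepsilon<\varepsilon^\star$, every equivalent system has a self-triggered controller that tolerates $\varepsilon$.*

*(ii) If $\varepsilon>\varepsilon^\star$ and $0<\eta<1$, there is a system for which no controller tolerates $\varepsilon$ and which has CLF data $(V,\tilde a,b,\mathbb U,\kappa,(1-\eta)w)$ with $\|\tilde a-a\|_{C^1}\le\eta$.*

*Proof.* Statement (i) is Theorem 2.

For (ii), take $\rho\in(\varepsilon^\star,\varepsilon]$, with $\rho\le\rho_V$ in the nonspherical case. By (3) and Lemma 1, some set $\Sigma_c\cap\operatorname{int}\mathcal B_\rho(y)$ with $c\in[c_r,c_R]$ contains a finite conflicting set. Let $\chi\ge0$ be smooth, positive on $\mathbb A$, and compactly supported in $\mathbb R^n\setminus\{0\}$. Replace $f$ by $f+s\chi\nabla V$. For small $s>0$, the new system has the stated CLF data, and the set is strictly conflicting. Strict conflict is an open condition and $\nabla V\ne0$, so the points can be moved to a level $c_0\in(c_r,c_R)$ within the same open ball.

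It remains to show that $\Sigma_{c_0}\cap\operatorname{int}\mathcal B_\rho(y)$ is connected. For a sphere, this set is a cap or the whole sphere. In the other case, each component contains a point $p$ that is closest to $y$ within that component, because the relative boundary of the component lies on $\partial\mathcal B_\rho(y)$. The vector $y-p$ is parallel to $\nabla V(p)$. For every $p'\in\Sigma_{c_0}$, Taylor's formula gives
$$|\langle\nabla V(p),p'-p\rangle|\le\|\nabla V(p)\|\,\|p'-p\|^2/(2\rho_V),$$
and therefore
$$\|p'-y\|^2\ge\|p-y\|^2+\big(1-\|p-y\|/\rho_V\big)\|p'-p\|^2 .$$
Thus $p$ is the unique point of $\Sigma_{c_0}$ closest to $y$, and there is only one component. Theorem 3 now applies with $\rho$ in place of $\varepsilon$. ∎

**Remark 4.** Under the hypotheses of Corollary 1, no valid error bound that depends only on the CLF data and the two radii, and continuously on $a$ and $w$, can exceed $\varepsilon^\star$. An individual plant may still tolerate more, for instance with a different CLF.

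## VI. Case study

In this section, $\operatorname{sat}:\mathbb R\to[-2,2]$ is smooth, nondecreasing, 1-Lipschitz and equal to the identity on $[-1,1]$.

### A. First example: the three-state system of [1]

The second example of [1] has $r=0.7$ and $V=\frac12x^\top Px$, where $P$ has rows $(1,\frac12,0)$, $(\frac12,\frac32,\frac12)$, $(0,\frac12,1)$ and eigenvalues $\frac12,1,2$. With $\xi=Px$, its data are
$$b=(\xi_1,\xi_3),\qquad\kappa=-(\tanh\xi_1,\tfrac12\tanh\xi_3),\qquad w=\tfrac14\xi_1^2+\tfrac1{10}\xi_2^2+\tfrac18\xi_3^2 .$$
On $\mathbb A$, one has $\|\xi\|^2\ge V\ge r^2/4$, so $\underline w\ge r^2/40$. The Gram matrix of the first and third rows of $P$ has largest eigenvalue $3/2$, so (4) holds with $\Lambda=3/2$. For every $R>r$, Theorem 1 gives
$$\varepsilon^\star\ge r/\sqrt{60}>0.09 .$$
The value reported in [1] is $\varepsilon_{\min}=3.5\cdot10^{-4}$. The guaranteed tolerance thus grows by a factor of more than 250.

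### B. Second example: the square-root bound is attained

Let $n\ge4$, $R\le1$, $\mathbb U=[-2,2]$ and $V=\frac12\|x\|^2$. For an integer $k\ge1$ and the first unit vector $e_1$, consider
$$\dot x=-\|x\|^{2k}x+(\operatorname{sat}(x_1)+u)\,e_1 .$$
With $\kappa=-\operatorname{sat}(x_1)$, one obtains $w=\|x\|^{2k+2}$ and $\Lambda=1$. Hence $\varepsilon^\star\ge r^{k+1}$, whereas $\varepsilon_{\min}\le r^{2k+2}/4$.

Take two points $x_\pm$ of norm $s\in[r,R]$ that have first coordinates $\pm\rho$ and agree otherwise. Then
$$D(x_+,u)+D(x_-,u)=2(\rho^2-s^{2k+2})\qquad\text{for all }u.$$
This shows that $\varepsilon^\star=r^{k+1}$. For every $\varepsilon>r^{k+1}$, the pair is strictly conflicting if $s$ is slightly above $r$ and $s^{k+1}<\rho<\min\{\varepsilon,s\}$. Theorem 3 then applies without any perturbation of the data. Consequently, the sufficient condition $\varepsilon<\sqrt{\underline w/\Lambda}$ cannot be relaxed by any constant factor, whatever controller is used.

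### C. Third example: the level bound is needed

Let $n=1$, $\mathbb U=[-1,1]^2$, $V=x^2/2$ and
$$\dot x=u_1\cos\nu x+u_2\sin\nu x,\qquad \kappa=-\tanh(x)(\cos\nu x,\sin\nu x).$$
Each level set is a pair $\{\pm s\}$, and single points are not conflicting. Hence $\varepsilon^\star\ge r$ for every $\nu>0$.

Now let $\pi/\nu<R-r$. For each constant input, the interval $[R-\pi/\nu,R]$ contains an equilibrium. If $\varepsilon\ge\pi/(2\nu)$, the sensor may report the midpoint of this interval forever. No input then decreases $V$ on the whole uncertainty ball, and every static feedback fails. The advantage of (8) over such designs is therefore unbounded as $\nu\to\infty$.

### D. Fourth example: the time between measurements is sharp

Let $n=1$, $R\le1$, $\mathbb U=[-4\ell,4\ell]$, $V=x^2/2$ and
$$\dot x=\ell\operatorname{sat}(x)+u,\qquad \kappa=-2\ell\operatorname{sat}(x).$$
Every pair $\{\pm s\}$ is conflicting, so $\varepsilon^\star=r$. For $\varepsilon<r$, Theorem 2 permits every period below $\ell^{-1}\ln(r/\varepsilon)$.

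Conversely, every self-triggered controller that tolerates $\varepsilon$ has a solution with $t_{k+1}-t_k\le\ell^{-1}\ln(r/\varepsilon)$ for all large $k$. To see this, maintain a compact interval of solutions consistent with the measurements, starting from $[-\varepsilon,\varepsilon]$ and $\hat x(0)=0$. In each step, apply two rules.

1. If some of these solutions are outside $\mathcal B_r$ at some time in $[t_k,t_{k+1}]$, keep a nondegenerate compact interval of such solutions.
2. At $t_{k+1}$, cut the interval to length $2\varepsilon$ if it is longer, and report its midpoint.

By compactness, one solution survives all steps. It eventually remains in $\mathcal B_r$, so the first rule acts only finitely often. Afterwards, the interval stays in $[-r,r]$ and its length grows by the factor $e^{\ell(t_{k+1}-t_k)}$ between measurements. Eventually its length equals $2\varepsilon$ after every measurement, and then $2\varepsilon e^{\ell(t_{k+1}-t_k)}\le2r$.

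## VII. Conclusion

Requiring a decay on only one level set at a time gives a threshold $\varepsilon^\star$ that scales at least like the square root of the decay rate. Below it, a self-triggered controller achieves practical stabilization under compact convex input constraints, with an explicit minimum time between measurements. These statements hold in every dimension.

The threshold was shown to be optimal for given CLF data, up to arbitrarily small perturbations, if $n\ge4$ and either the level sets are spheres or $\varepsilon^\star<\rho_V$. Optimality in lower dimensions, and for conflicts between separate sheets of a level set, is not settled here.
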